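\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,linesnumbered]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\reg}{\mathsf{R}}
\newcommand{\mas}{\mathsf{m}}
\newcommand{\KL}{\mathsf{KL}}
\newcommand{\TV}{\mathsf{TV}}
\newcommand{\Est}{\mathsf{Est}}
\newcommand{\Nin}{N_{\mathrm{in}}}
\newcommand{\Nout}{N_{\mathrm{out}}}
\newcommand{\notto}{\not\rightarrow}
\newcommand{\one}{\mathbf{1}}

\title{Contextual bandits with graph feedback and policy classes:\\ from counting contexts to counting policies}
\author{Claude}
\date{Autonomous unpublished manuscript}

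\begin{document}
\maketitle

\begin{abstract}
We study stochastic contextual bandits in which the learner competes with a policy class $\Pi$, the contexts are chosen adversarially from a possibly infinite set, and side observations follow a directed graph $G$ on context-action pairs. Existing methods use either the class or the edges between contexts. Their regret is $\widetilde O(\sqrt{\alpha T\log|\Pi|})$ or $\widetilde O(\sqrt{\mas(G)T})$, where $\alpha$ is the independence number within a context and $\mas(G)$ is the maximum acyclic subgraph number. We determine what is gained by using both. For every strongly observable $G$, the minimax regret over classes of $K^M$ policies on $K$ actions is $\widetilde\Theta(\sqrt{\beta_M(G)T})$ once $T\ge\beta_M(G)^3$. Here $\beta_M$ extends a quantity that Wen, Han and Zhou introduced for problems with $M$ contexts. Thus $K^M$ arbitrary policies are no harder to compete with than $M$ contexts presented one after another. No realizability is assumed, and $M$ may be replaced by a Littlestone dimension or by the error of a regression oracle. For a family of graphs that includes both complete cross-learning and no cross-learning, we determine the minimax regret at every horizon, up to logarithmic factors. The tabular special case settles two open problems of Wen, Han and Zhou.
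\end{abstract}

\section{Introduction}

A contextual bandit algorithm that faces many contexts must carry what it learns from one context to the next. A policy class makes this possible by tying the decisions together \cite{ACFS02}. Side observations make it possible by supplying data about contexts that have not yet arrived. For instance, a bidder who learns whether a bid would have won can compute its payoff for every private value \cite{BGMMS19,HZW20}.

Each mechanism has its own regret bound. Suppose that the feedback graph within each context has independence number at most $\alpha$. Then exponential weights over a class $\Pi$ has regret $\widetilde O(\sqrt{\alpha T\log|\Pi|})$ \cite{ACFS02,ACDK15}, and regression oracles give a similar bound \cite{ZZVLM23}. These algorithms discard observations about other contexts. Upper confidence bounds (UCB) use those observations and have regret $\widetilde O(\sqrt{\mas(G)T})$ on graphs with self-loops \cite{DMMSS20}, but they ignore the class.

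Wen, Han and Zhou \cite{WHZ24} found a quantity that lies between the two. They studied the tabular problem with $M$ contexts, in which an observed action is observed under all contexts. They proved a lower bound $\Omega(\sqrt{\beta_MT})$, where $\beta_M$ is the largest total size of $M$ disjoint independent sets with no edge from an earlier set to a later one. They matched it for contexts that arrive in consecutive blocks and for special graphs, and left the general case open.

We ask what replaces $\beta_M$ when contexts are too numerous to count, and may never repeat. The answer is that $\beta_M$ remains the right quantity, with $M=\log_K|\Pi|$.

\subsection{Notations}

Let $[K]=\{1,\dots,K\}$ be the set of actions, with $K\ge2$, and let $\X$ be a countable set of contexts. A feedback graph $G$ is a directed graph on $V=\X\times[K]$. We write $V_x=\{x\}\times[K]$, and identify $V_x$ with $[K]$ when $x$ is clear. Let $\Nin(v)=\{u:u\to v\}$ and $\Nout(u)=\{v:u\to v\}$. We write $A\notto B$ if no edge goes from $A$ to $B$. Self-loops are ignored when we call a set independent or acyclic. We let $\alpha$ be the largest size of an independent subset of any $V_x$, and $\mas(G)$ the largest size of an acyclic subset of $V$.

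Throughout, $G$ is \emph{strongly observable}: each $v\in V_x$ has a self-loop or receives an edge from every other vertex of $V_x$. Edges between contexts are arbitrary.

We call $G$ \emph{clustered} if $\X$ is partitioned into clusters $C$, each with a graph $H_C$ on $[K]$, such that $(x,a)\to(x',a')$ exactly when $x$ and $x'$ lie in the same cluster $C$ and $a\to a'$ in $H_C$. A single cluster gives \emph{complete cross-learning}, the model of \cite{HZW20,WHZ24}. Singleton clusters give context-dependent feedback graphs without cross-learning.

For a vector $q$ we write $q(S)=\sum_{v\in S}q(v)$, and $\one_v$ is the indicator vector of $v$. We set $\iota=\log(3KT^3)$. The notation $O(\cdot)$ hides absolute constants, and a tilde also hides powers of $\iota$. Nothing hidden depends on $|\X|$.

\subsection{Our results}

The learner knows $G$ and $T$. An oblivious adversary fixes contexts $x_1,\dots,x_T$. Reward tables $r_t\in[0,1]^V$ are drawn i.i.d.\ with unknown mean $\mu$, and the entries of one table may be arbitrarily dependent. In round $t$ the learner sees $x_t$, chooses $a_t$, and observes $r_t(v)$ for all $v\in\Nout(x_t,a_t)$.

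A policy $\pi$ recommends an action $\pi_t$ as a function of $x_1,\dots,x_t$. This includes ordinary maps $\X\to[K]$, which are all that our lower bounds use. The minimax regret over classes of $K^M$ policies is
\[
\reg_T^\star(G,M)=\sup_{|\Pi|\le K^M}\ \inf_{\text{learner}}\ \sup_{\text{contexts, reward law}}\ \max_{\pi\in\Pi}\ \E\sum_{t=1}^T\big(\mu(x_t,\pi_t)-\mu(x_t,a_t)\big).
\]
If $|\X|=M$, there are exactly $K^M$ maps $\X\to[K]$, and this is the tabular regret of \cite{WHZ24}.

\begin{definition}[Ladders]\label{def:ladder}
A \emph{ladder} of length $m$ consists of distinct contexts $c_1,\dots,c_m$ and nonempty sets $I_j\subseteq A_j\subseteq V_{c_j}$ such that
\[
I_j\text{ is independent},\qquad |A_j|=\max\{2,|I_j|\},\qquad A_i\notto I_j\ \text{ for } i<j.
\]
The pairs $(I_j,A_j)$ are its \emph{blocks}, and the vertices of $\bigcup_jI_j$ are its \emph{targets}. Its \emph{size} is the number of targets. Its \emph{degree} is the largest number of targets to which one vertex of $G$ points. Let $\beta_M(G)$ be the largest size of a ladder of length at most $M$, and let $\beta_M(G;d)$ be the same maximum over ladders of degree at most $d$.
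\end{definition}

The set $A_j$ differs from $I_j$ only when $I_j$ is a single vertex, which needs a competitor. Clearly $1\le\beta_M(G;d)\le\beta_M(G)\le\min\{\alpha M,\mas(G)\}$ for $d\ge1$. Our main result is the following.

\begin{theorem}[Minimax regret]\label{thm:main}
For every strongly observable $G$ and all $M,T\ge1$,
\[
\reg_T^\star(G,M)=O\big(\iota^2\sqrt{\beta_M(G)T}\big).
\]
If $T\ge\beta_M(G)^3$, then $\reg_T^\star(G,M)\ge\sqrt{\beta_M(G)T}/320$.
\end{theorem}

The gain over both earlier bounds can be polynomial. In Example~\ref{ex:gap} they are of order $\sqrt{KT}$, while the minimax regret is $\widetilde\Theta(K^{1/4}\sqrt T)$.

Some condition on $T$ is needed even for one context, since at short horizons it can pay to play a bad but informative action \cite{KC23}. For clustered graphs, the degree of a ladder accounts for this effect.

\begin{theorem}[Every horizon]\label{thm:horizon}
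Let $G$ be strongly observable and clustered. For $M,T\ge1$, let $d^\star$ be the least positive integer $d$ with $d^2\beta_M(G;d)\ge T$. Then
\[
\frac{T}{160\,d^\star}\le\reg_T^\star(G,M)=O\Big(\frac{\iota^2\,T}{d^\star}\Big).
\]
\end{theorem}

For a graph $H$ on $[K]$, let $\beta_M^\circ(H)$ denote the quantity of \cite{WHZ24}: the maximum of $\sum_j|I_j|$ over disjoint independent sets $I_1,\dots,I_M$ with $I_i\notto I_j$ for $i<j$. Under complete cross-learning it differs from $\beta_M(G)$ by at most one (Lemma~\ref{lem:compare}). This answers the questions of \cite[Sections 4.3 and 4.4]{WHZ24} on general context sequences and on small $T$.

\begin{corollary}[The tabular problem]\label{cor:tabular}
Consider complete cross-learning with $M$ contexts and action graph $H$. The minimax regret over all context sequences is $\widetilde\Theta(T/d^\star)$ for every $T$. It is $\widetilde\Theta(\sqrt{\beta_M^\circ(H)T})$ for $T\ge\beta_M^\circ(H)^3$.
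\end{corollary}

Our first algorithm keeps a weight for every policy. This can be avoided with an \emph{online regression oracle}. On each round in which it is called, the oracle outputs $\hat f_t\in[0,1]^{V_{x_t}}$, and it then receives the rewards observed in $V_{x_t}$. We say that it has error $\Est$ if, for every learner and every fixed set of rounds in which it is called,
\begin{equation}\label{eq:oracle}
\E\sum_t\ \max_{v\in V_{x_t}\cap\Nout(x_t,a_t)}\big(\hat f_t(v)-\mu(v)\big)^2\le\Est,
\end{equation}
where an empty maximum is zero. When $\mu$ belongs to the regression class, the square-loss regret bound assumed in \cite{ZZVLM23} implies \eqref{eq:oracle}.

\begin{theorem}[Regression oracles]\label{thm:oracle}
Suppose that an oracle has error $\Est\le M\log K$. Then the upper bounds of Theorems~\ref{thm:main} and~\ref{thm:horizon} hold for the regret against the best action in every context, with at most one oracle call per round. The lower bounds hold on a family of instances that admits such an oracle.
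\end{theorem}

\subsection{Related work}

Feedback graphs were introduced in \cite{MS11}. For one context the regret is $\widetilde\Theta(\sqrt{\alpha T})$ at long horizons \cite{ACDK15}, and Koc\'ak and Carpentier \cite{KC23} characterized it at all horizons for graphs with self-loops. Independent sets of which every vertex sees only a few members appear in the lower bounds of \cite{ACDK15,CHLZ21}. They are the model for the degree of a ladder.

Cross-learning was introduced in \cite{BGMMS19} and combined with graphs on actions in \cite{HZW20}. Graphs on context-action pairs are the one-step case of \cite{DMMSS20}. The closest work is \cite{WHZ24}. Its upper bound for general sequences involves the smaller of the maximum acyclic subgraph number and the largest union of $M$ independent sets. Its algorithms keep a set of surviving actions for each context, so they do not use a policy class. For i.i.d.\ contexts and complete cross-learning, regret $\widetilde O(\sqrt{\alpha T})$ is attainable \cite{HH25}, building on \cite{SZ23}. Function approximation with feedback graphs, but without cross-learning, is treated in \cite{ZZVLM23}, building on \cite{FR20}.

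Several of our tools have precedents. The lower bound adapts the instance of \cite{WHZ24}, together with the standard use of $\log_K|\Pi|$ contexts \cite{ADKLS12}. The algorithm is an optimistic form of EXP4 \cite{ACFS02,RS13,WLA20}. Choosing between a direct estimate and importance weighting is familiar from off-policy evaluation \cite{WAD17}. One of our exploration rules is the multiplicative update of online set cover \cite{AAABN03}. The main new steps are the graph inequalities of Lemmas~\ref{lem:ladder} and~\ref{lem:explore}, and an estimator whose bias and variance they control together.

\section{Hard instance and the regret lower bound}\label{sec:lower}

Both lower bounds follow from one statement, which does not require $G$ to be clustered.

\begin{theorem}[Lower bound from a ladder]\label{thm:lower}
If $d\ge1$ and $d^2\beta_M(G;d)\ge T$, then $\reg_T^\star(G,M)\ge T/(160d)$.
\end{theorem}

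Taking $d=d^\star$ gives the lower bound of Theorem~\ref{thm:horizon}. If $T\ge\beta_M(G)^3$, take $d=\lceil\sqrt{T/\beta_M(G)}\rceil$. Then $d\ge\beta_M(G)$, so the degree constraint is vacuous, and we get the lower bound of Theorem~\ref{thm:main}.

The instance presents the contexts of a ladder in order, each during one interval of time. Under $c_j$ the best action is hidden in $A_j$, with a gap of order $1/d$, and actions outside $A_j$ have reward zero. At most $K^M$ policies can be optimal. To find the best actions, the learner needs about $d^2$ observations of a typical target before its context leaves. An action in $A_j$ supplies at most one useful observation. Any other action supplies at most $d$, at constant cost. Neither suffices if the regret is much smaller than $T/d$. The proof is in Appendix~\ref{app:lower}.

\section{Algorithms achieving the regret upper bounds}\label{sec:upper}

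There are two ways to evaluate an action in the current context. Past observations give a confidence interval. Its width does not depend on $|\Pi|$, but its errors need not average out over time, since the same data are reused. The present round gives an importance-weighted estimate. Its errors average out, but its variance is multiplied by $\log|\Pi|$ in the regret. We choose between the two separately for each action. The heart of the proof is that if both are often poor, then $G$ contains a large ladder with only $M$ blocks.

\subsection{Two inequalities on graphs}\label{sec:graph}

This subsection is deterministic. Fix an integer $n$ with $T/M\le n\le T$. A \emph{run} is a sequence of at most $T$ triples $(x_t,q_t,p_t)$ in which no context occurs more than $n$ times, and $q_t,p_t$ are distributions on $V_{x_t}$ with $p_t\ge q_t/2$. Later $q_t$ will be the learner's preferred distribution, and $p_t$ the one it plays. For $v\in V_{x_t}$ define
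\[
P_t(v)=p_t(\Nin(v)),\qquad O_t(v)=\sum_{s<t}p_s(\Nin(v)),\qquad Z_t(v)=1+O_t(v)+nP_t(v).
\]
Thus $Z_t(v)$ counts each past chance to observe $v$ once, and the present chance $n$ times. Put
\[
\sigma_t(v)=q_t(v)(1-q_t(v)),\qquad \Gamma=\sum_t\sum_{v\in V_{x_t}}\frac{\sigma_t(v)}{Z_t(v)}.
\]

\begin{lemma}[Ladder inequality]\label{lem:ladder}
Every run satisfies $\Gamma=O(\iota\,\beta_M(G))$.
\end{lemma}

For $M=1$ and a constant run, this is a form of the independence-number inequality of \cite{ACDK15}. For $n=1$, it is a form of the acyclic-subgraph count behind UCB \cite{DMMSS20}. To prove it, we select about $T/n\le M$ rounds at random, draw vertices from $q_t$ in these rounds, and delete the draws that conflict with Definition~\ref{def:ladder}. The number of blocks comes from the sampling rate. This is why $M$ need not be the number of contexts.

A small amount of forced exploration makes the sampled ladder have small degree.

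\begin{lemma}[Controlling the degree]\label{lem:explore}
There is an absolute constant $C_0\ge1$ with the following property. Let $G$ be clustered and $d\ge C_0\iota^2$. There is a rule that computes from $(x_s,q_s)_{s\le t}$ a nonnegative vector $e_t$ on $V_{x_t}$, with $\|e_t\|_1\le C_0\iota^2/(2d)$, such that every run with
\begin{equation}\label{eq:mix}
p_t=(1-\|e_t\|_1)\,q_t+e_t
\end{equation}
satisfies $\Gamma=O(\iota\,\beta_M(G;d))$.
\end{lemma}

\subsection{Learning when no context is frequent}

Algorithm~\ref{alg:main} handles sequences of at most $T$ rounds in which each context occurs at most $n$ times. Its exploration rule is either $e_t=0$ or the rule of Lemma~\ref{lem:explore}.

Suppose that $v\in V_{x_t}$ has been observed $N_t(v)$ times before round $t$. Let $[L_t(v),U_t(v)]$ be the interval of radius $\sqrt{\iota/(2N_t(v))}$ around its empirical mean, intersected with $[0,1]$. If $N_t(v)=0$, the interval is $[0,1]$. Write $w_t(v)=U_t(v)-L_t(v)$.

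\begin{algorithm}[ht]
\caption{Exponential weights with two estimators}\label{alg:main}
\DontPrintSemicolon
\textbf{Input:} a finite class $\Pi$, a rate $\eta>0$, an exploration rule.\;
\textbf{Initialize:} $W_1$ uniform on $\Pi$.\;
\For{$t=1,2,\dots$}{
receive $x_t$, and let $\bar q_t$ be the law of $(x_t,\pi_t)$ for $\pi\sim W_t$\;
find the distribution $q_t$ on $V_{x_t}$ that satisfies
$q_t(v)\propto\bar q_t(v)e^{\eta h_t(v)}$, where $h_t(v)=U_t(v)-q_t(v)w_t(v)$\;
compute $e_t$, and draw $a_t$ from the distribution $p_t$ in \eqref{eq:mix}\;
let $F_t=\{v\in V_{x_t}:w_t(v)P_t(v)>\eta\}$\;
set $z_t(v)=(r_t(v)-h_t(v))/P_t(v)$ if $v\in F_t$ is observed, and $z_t(v)=0$ otherwise\;
update $W_{t+1}(\pi)\propto W_t(\pi)\exp\big(\eta\,(h_t+z_t)(x_t,\pi_t)\big)$\;
}
\end{algorithm}

The distribution $q_t$ exists and is unique, because its defining equation is the optimality condition for maximizing the strictly concave function
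\[
q\mapsto\sum_v\Big(U_t(v)q(v)-\tfrac12w_t(v)q(v)^2\Big)-\frac1\eta\KL(q\|\bar q_t).
\]
The value $h_t(v)$ is optimistic for an unlikely action and pessimistic for a nearly certain one. This makes the bias proportional to $q_t(v)(1-q_t(v))$, so no bias is charged in a round where the choice is clear. The estimate $h_t+z_t$ is unbiased on $F_t$ and equals $h_t$ elsewhere. As a result, action $v$ costs about $\sigma_t(v)B_t(v)$, where
\[
B_t(v)=\min\{w_t(v),\ \eta/P_t(v)\}.
\]

\begin{lemma}[Regret of Algorithm~\ref{alg:main}]\label{lem:regret}
Suppose that every run generated by the algorithm has $\Gamma\le\overline\Gamma$. Then its expected regret against every $\pi\in\Pi$ is at most
\begin{equation}\label{eq:regret}
\frac{\log|\Pi|}{\eta}+O\Big(n\eta\overline\Gamma+\sqrt{\iota T\overline\Gamma}+1\Big)+\E\sum_t\|e_t\|_1.
\end{equation}
\end{lemma}

\subsection{Learning with a regression oracle}

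We can replace the weights $W_t$ by an oracle as follows. Let $g_t(v)$ be the projection of $\hat f_t(v)$ onto $[L_t(v),U_t(v)]$. For a distribution $q$ on $V_{x_t}$, let $B_t^q$ be the vector $B_t$ that would result from choosing $q_t=q$, and put
\[
h_t^q(v)=g_t(v)+(1-2q(v))B_t^q(v)\in[-1,2].
\]
Within round $t$, simulate $T$ steps of exponential weights on the $K$ actions, giving the gain vector $h_t^{q^j}$ to the $j$th iterate $q^j$. Let $q_t$ be a uniformly random iterate, and play $p_t$ as in \eqref{eq:mix}. Only the chosen iterate enters the history of the exploration rule.

\begin{lemma}[Regret with an oracle]\label{lem:oracle}
Suppose that every run generated by this procedure has $\Gamma\le\overline\Gamma$. Then its expected regret against the best action in every context is at most \eqref{eq:regret} with $\Est$ in place of $\log|\Pi|$, plus $O(\sqrt{T\log K})$.
\end{lemma}

\subsection{Learning under general contexts}\label{sec:general}

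Few contexts can be frequent, so frequent contexts can be learned without the class. This removes the restriction on the sequence.

\begin{proof}[Proof of the upper bounds in Theorems~\ref{thm:main}, \ref{thm:horizon} and~\ref{thm:oracle}]
Let $n_0=\lceil T/M\rceil$, and let $n_\ell=2^{\ell-1}n_0$ for $\ell\ge1$. Assign the $i$th occurrence of a context to level $0$ if $i\le n_0$, and to level $\ell\ge1$ if $n_\ell<i\le2n_\ell$. The assignment is made online and depends only on the contexts. There are $O(\iota)$ nonempty levels. On each of them $T/M\le n_\ell\le T$, and no context occurs more than $n_\ell$ times. We run a separate learner on each level, using only the data of that level.

On level $0$ we use Algorithm~\ref{alg:main} with $\Pi_0=\Pi$, or the oracle procedure. If $M>T$, we instead let $\Pi_0$ consist of all $K^T$ action sequences. We may also assume $\Est\le T$. Since $\min\{M,T\}\le2T/n_0$, both $\log|\Pi_0|$ and $\Est$ are $O(\iota T/n_0)$.

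At most $m_\ell=\lfloor T/n_\ell\rfloor$ contexts reach a level $\ell\ge1$. There we use Algorithm~\ref{alg:main} with $\Pi_\ell=[K]^{m_\ell}$, where the $i$th coordinate is the action for the $i$th context to reach the level. This class contains a policy that always plays a best action, and $\log|\Pi_\ell|=O(\iota T/n_\ell)$.

Set $b=\beta_M(G)$, use no forced exploration, and take $\eta=\sqrt{T/b}/n_\ell$ on level $\ell$. Lemma~\ref{lem:ladder} gives $\overline\Gamma=O(\iota b)$. By Lemmas~\ref{lem:regret} and~\ref{lem:oracle}, each level has regret $O(\iota\sqrt{bT})$. Summing over levels gives $O(\iota^2\sqrt{\beta_M(G)T})$.

Now let $G$ be clustered. If $d^\star<C_0\iota^2+1$, the trivial bound $T$ suffices. Otherwise use Lemma~\ref{lem:explore} with $d=d^\star-1$, and set $b=\beta_M(G;d)$. The same calculation gives regret
\[
O\big(\iota^2\sqrt{bT}+\iota^2T/d\big).
\]
By minimality of $d^\star$ we have $b<T/d^2$. The regret is therefore $O(\iota^2T/d^\star)$.
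\end{proof}

On levels $\ell\ge1$ the weights factor over contexts. So the oracle-based learner never enumerates policies. Each of its rounds needs either one oracle call or one $K$-dimensional concave maximization, and $\mathrm{poly}(K,T)$ further operations. The learning rate uses $b$, and any upper bound on $b$ can be substituted in both the rate and the guarantee.

\section{Discussions}

\subsection{Complete cross-learning}

The next lemma, together with Theorems~\ref{thm:main} and~\ref{thm:horizon}, proves Corollary~\ref{cor:tabular}.

\begin{lemma}\label{lem:compare}
Under complete cross-learning with action graph $H$ and $|\X|\ge M$,
\[
\max\{1,\beta_M^\circ(H)-1\}\le\beta_M(G)\le\beta_M^\circ(H).
\]
\end{lemma}

In the following examples $\X$ is infinite and cross-learning is complete.

\begin{example}\label{ex:gap}
Let $H$ be a disjoint union of total orders, with self-loops, of sizes $k_1,k_2,\dots$. This describes a choice among several markets, each with one-sided feedback. An independent set meets each order at most once, so
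\[
\beta_M^\circ(H)=\sum_i\min\{M,k_i\}.
\]
Take one order of size $M^2$ and $M$ orders of size one. Then $\alpha M=\mas(G)=K=M^2+M$, while $\beta_M^\circ(H)=2M$. Both earlier bounds are of order $\sqrt{KT}$. For $T\ge8M^3$ the minimax regret is $\widetilde\Theta(K^{1/4}\sqrt T)$.
\end{example}

\begin{example}
For a single total order, one action sees every target, and $\beta_M(G;d)=\Theta(\min\{M,K,d\})$. By Theorem~\ref{thm:horizon}, the minimax regret is $\widetilde\Theta(\min\{\sqrt{MT},\sqrt{KT},T^{2/3}\})$ for all $M$, $K$ and $T$.
\end{example}

\subsection{Infinite classes and switching actions}

Any subfamily of the blocks of a ladder is a ladder of no larger degree. Hence
\begin{equation}\label{eq:subadd}
\beta_m(G)\le\lceil m/M\rceil\,\beta_M(G),\qquad\beta_m(G;d)\le\lceil m/M\rceil\,\beta_M(G;d).
\end{equation}
So a logarithmic change in $M$ changes the rates only by logarithmic factors.

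\begin{corollary}\label{cor:infinite}
Up to one more factor of $\iota$, Theorems~\ref{thm:main} and~\ref{thm:horizon} remain true if the condition $|\Pi|\le K^M$ is replaced by either of the following:
\begin{enumerate}
\item $\Pi\subseteq[K]^{\X}$ has multiclass Littlestone dimension at most $M$;
\item $\Pi$ consists of the action sequences with fewer than $M$ changes.
\end{enumerate}
\end{corollary}

\subsection{Open problems}

\paragraph{Individual classes.} Our bounds are tight for each graph, in the worst case over classes of a given size. Under complete cross-learning, the lower bound applies to any class that realizes all labelings of some $M$ contexts. For example, decision trees with $M\le2^p$ leaves on $\{0,1\}^p$ have this property, and there are at most $(4pK)^M$ of them. Our rates are thus tight for this class up to $\mathrm{polylog}(pKT)$. We do not characterize the regret of every class.

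\paragraph{Short horizons on general graphs.} Theorem~\ref{thm:lower} holds for all graphs. Lemma~\ref{lem:explore} uses clustering, which ensures that an informative action is still available when the learner discovers a need for it. We do not claim that $T/d^\star$ is the right rate without this assumption.

\paragraph{Stochastic contexts.} For i.i.d.\ contexts and general $G$, a natural candidate is the largest ladder of length $M$ with $A_i\notto I_j$ for all $i\ne j$. Our sampling argument controls edges in only one direction of time.

\appendix

\section{Auxiliary Lemmas}

\begin{lemma}\label{lem:conf}
Fix the contexts. Suppose that $a_t\sim p_t$, where $p_t$ is determined by the past and by the learner's internal randomness. There is an event $\mathcal E$ of probability at least $1-1/T$ on which, for all $t$ and $v\in V_{x_t}$,
\[
\mu(v)\in[L_t(v),U_t(v)]\qquad\text{and}\qquad w_t(v)^2\le\frac{10\iota}{1+O_t(v)}.
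\]
On this event,
\begin{equation}\label{eq:cost}
\sum_t\sum_v\sigma_t(v)B_t(v)\le\sqrt{20\iota T\Gamma}+2n\eta\Gamma.
\end{equation}
\end{lemma}

\begin{proof}
Only a fixed set of at most $KT$ vertices is involved. Fix one of them, $v$. The table $r_t$ is independent of the past and of $a_t$, so the successive observations of $v$ are i.i.d. By Hoeffding's inequality and a union bound over the sample size, its intervals all contain $\mu(v)$ except with probability $2Te^{-\iota}$.

A Bernoulli variable $X$ with mean $p$ has $\E e^{-X}\le e^{-p/2}$. So $\exp(O_t(v)/2-N_t(v))$, with both counts defined for all $t$, is a supermartingale. By Ville's inequality, $N_t(v)\ge O_t(v)/2-\iota$ for all $t$, except with probability $e^{-\iota}$. The total failure probability is at most $3KT^2e^{-\iota}=1/T$.

If $O_t(v)\ge4\iota$, then $N_t(v)\ge O_t(v)/4$, and $w_t(v)^2\le8\iota/O_t(v)\le10\iota/(1+O_t(v))$. Otherwise the width bound follows from $w_t(v)\le1\le\iota$.

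If $1+O_t(v)\ge nP_t(v)$, then $B_t(v)\le w_t(v)\le\sqrt{20\iota/Z_t(v)}$. If not, then $B_t(v)\le\eta/P_t(v)\le2n\eta/Z_t(v)$. Now \eqref{eq:cost} follows from Cauchy--Schwarz and $\sum_v\sigma_t(v)\le1$.
\end{proof}

\begin{lemma}[\cite{BPS09,DSBS15}]\label{lem:cover}
Let $\Pi\subseteq[K]^\X$ have multiclass Littlestone dimension at most $M$. There is a set of at most $\sum_{j\le M}\binom TjK^j\le(KT+1)^M$ history-dependent policies such that, for every $\pi\in\Pi$ and every $x_1,\dots,x_T$, one of them recommends $\pi(x_t)$ in each round $t$.
\end{lemma}

\section{Deferred Proof for the Lower Bound}\label{app:lower}

We prove Theorem~\ref{thm:lower}. Take a ladder of length $m\le M$, degree at most $d$, and size $\beta\ge T/d^2$. We may assume $\beta\le T$, because targets can be deleted one at a time. Indeed, we delete a target from both $I_j$ and $A_j$ if $|I_j|\ge3$, from $I_j$ alone if $|I_j|=2$, and we delete the block if $|I_j|=1$.

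Choose $b_j\in A_j$ so that $J_j=A_j\setminus\{b_j\}$ is contained in $I_j$. Put $s=\sum_j|J_j|$ and $\tau=\lfloor T/s\rfloor$. Since $\beta/2\le s\le T$,
\[
T\le2d^2s\qquad\text{and}\qquad\tau s\ge T/2.
\]
Phase $j$ presents $c_j$ for $\tau|J_j|$ rounds, in the order $j=1,\dots,m$. Any remaining rounds repeat $c_m$ and belong to no phase.

Draw $u_1,\dots,u_m$ independently. With probability $1/2$ let $u_j=b_j$, and otherwise let $u_j$ be uniform on $J_j$. Let $\Delta=1/(20d)$. Rewards are independent Bernoulli variables with means
\[
\mu(b_j)=\tfrac12+\Delta,\qquad\mu(v)=\tfrac12+2\Delta\,\one\{v=u_j\}\quad(v\in J_j),
\]
and mean zero at all other vertices. The best action under $c_j$ is $u_j$. Let $\Pi$ consist of the maps that choose from $A_j$ under each $c_j$ and choose action $1$ elsewhere. It has at most $K^M$ members and contains an optimal policy, so every round has nonnegative regret.

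Fix a learner, and let $R$ be its regret averaged over $u$. We may assume $R\le T/d$. For $v\in J_j$, let $n_v$ be the number of observations of $v$ up to the end of phase $j$.

A round of phase $i$ contributes to $n_v$ only if $v\in J_j$ with $j\ge i$. If its action lies in $A_i$, it contributes at most one in total, by Definition~\ref{def:ladder}. Otherwise it contributes at most $d$ and incurs regret at least $1/2$. Therefore
\begin{equation}\label{eq:budget}
\sum_j\sum_{v\in J_j}\E n_v\le T+2dR\le3T\le6d^2s.
\end{equation}

Consider the joint law of $(u_i)_{i\ne j}$ and the history through phase $j$. Call it $\bP_j$ given $u_j=b_j$, and $\bP_{j,v}$ given $u_j=v\in J_j$. For fixed $(u_i)_{i\ne j}$ the two environments differ only at $v$, and
\[
\KL\big(\mathsf{Bern}(\tfrac12)\,\|\,\mathsf{Bern}(\tfrac12+2\Delta)\big)=-\tfrac12\log(1-16\Delta^2)\le16\Delta^2.
\]
The chain rule gives $\KL(\bP_j\|\bP_{j,v})\le16\Delta^2\,\E[n_v\mid u_j=b_j]\le32\Delta^2\,\E n_v$. Put $\delta_v=\TV(\bP_j,\bP_{j,v})$. By Pinsker's inequality, Cauchy--Schwarz and \eqref{eq:budget},
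\[
\frac1s\sum_j\sum_{v\in J_j}\delta_v\le\sqrt{96\Delta^2d^2}<\frac12.
\]
The average regret in a round $t$ of phase $j$ is at least
\[
\frac{\Delta}{2|J_j|}\sum_{v\in J_j}\big(\bP_j(a_t\ne b_j)+\bP_{j,v}(a_t=b_j)\big)\ge\frac{\Delta}{2|J_j|}\sum_{v\in J_j}(1-\delta_v).
\]
Summing over rounds gives $R\ge\Delta\tau s/4\ge T/(160d)$. \qed

\medskip
For the last sentence of Theorem~\ref{thm:oracle}, note that this family contains at most $K^M$ reward laws. Let the oracle output the posterior mean under the uniform prior on these laws. In each round, consider the KL divergence from the true law of the rewards it receives to their predictive law. By the chain rule, the expected sum of these divergences is at most $M\log K$. Pinsker's inequality then gives \eqref{eq:oracle} with $\Est\le M\log K$. The learner could compute this oracle itself, so the lower bound is unchanged.

\section{Deferred Proofs for the Upper Bounds}

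Let $\mathcal K=\{2^i:0\le i\le\lceil\log_2(2T)\rceil\}$, so that $|\mathcal K|=O(\iota)$. For a run and $k\in\mathcal K$, put
\[
S_t^k=\{v\in V_{x_t}:Z_t(v)\le k\}.
\]
Since $1\le Z_t(v)\le2T$,
\begin{equation}\label{eq:dyadic}
\Gamma\le\sum_{k\in\mathcal K}\frac2k\sum_t\sigma_t(S_t^k).
\end{equation}

\subsection{Proof of Lemma~\ref{lem:ladder}}\label{app:ladder}

Fix the run and $k\in\mathcal K$. By \eqref{eq:dyadic}, it suffices to prove $\sum_t\sigma_t(S_t^k)=O(k\beta_M(G))$. All randomness below is auxiliary, and does not affect the run. Since $q_t\le2p_t$, every $v\in S_t^k$ satisfies
\begin{equation}\label{eq:exposure}
q_t(\Nin(v))\le\frac{2k}n,\qquad\sum_{s<t}q_s(\Nin(v))\le2k.
\end{equation}
If $n\ge16k$, let $S_t'$ consist of the vertices of $S_t^k$ that have self-loops. Otherwise let $S_t'=\varnothing$. Put $S_t''=S_t^k\setminus S_t'$. We construct one random ladder for each part.

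\paragraph{First construction.} Assume $n\ge16k$, as otherwise we take the empty ladder. Let $\lambda=\lfloor n/(8k)\rfloor$, so that $\lambda\ge\max\{2,n/(16k)\}$. Select each round independently with probability $1/(8n)$. In each selected round $t$, make $\lambda$ independent draws from $q_t$. Call a draw $v$ of round $t$ \emph{good} if $v\in S_t'$ and the following hold:
\begin{enumerate}
\item no other draw of round $t$ points to $v$;
\item no draw of an earlier round points to $v$;
\item no earlier selected round has context $x_t$.
\end{enumerate}
Condition on round $t$ being selected and on a given draw being $v\in S_t'$. By \eqref{eq:exposure}, the three conditions fail with probabilities at most
\[
\lambda\cdot\frac{2k}n\le\frac14,\qquad\frac\lambda{8n}\cdot2k\le\frac1{32},\qquad n\cdot\frac1{8n}=\frac18.
\]
So the draw is good with probability at least $1/2$.

For each round with a good draw, let $I$ be its set of good draws. They have self-loops, so by the first condition they are distinct and independent. If $|I|\ge2$, put $A=I$. If $I=\{v\}$, form $A$ by adding another draw of the round. That draw differs from $v$, because it does not point to $v$. By the second and third conditions, these blocks form a ladder in time order. Its expected size is at least
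\begin{equation}\label{eq:first}
\frac12\cdot\frac\lambda{8n}\sum_tq_t(S_t')\ge\frac1{256k}\sum_t\sigma_t(S_t').
\end{equation}

\paragraph{Second construction.} We claim that $\sigma_t(S_t'')\le16k/n$. This is trivial if $n<16k$. Otherwise no $v\in S_t''$ has a self-loop. Strong observability then gives $1-q_t(v)=q_t(\Nin(v))\le2k/n$, which proves the claim.

Independently in each round $t$, select at most one ordered pair. The pair $(v,u)$, with $v\in S_t''$ and $u\in V_{x_t}\setminus\{v\}$, is selected with probability $q_t(v)q_t(u)/(64k)$. The total probability is $\sigma_t(S_t'')/(64k)\le1/(4n)$. A given vertex $u'$ belongs to the pair of round $t$ with probability at most $q_t(u')/(32k)$.

Call a selected pair $(v,u)$ good if no member of an earlier pair points to $v$, and no earlier pair has the same context. By \eqref{eq:exposure}, these conditions fail with probabilities at most $1/16$ and $1/4$. The good pairs, with $I=\{v\}$ and $A=\{v,u\}$, form a ladder of expected size at least
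\begin{equation}\label{eq:second}
\frac1{128k}\sum_t\sigma_t(S_t'').
\end{equation}

\paragraph{Conclusion.} In both constructions the length $m$ satisfies $\E m\le T/(4n)\le M/4$. By \eqref{eq:subadd}, the size is at most $(1+m/M)\beta_M(G)$. Hence \eqref{eq:first} and \eqref{eq:second} are each at most $\frac54\beta_M(G)$. This gives $\sum_t\sigma_t(S_t^k)\le480\,k\beta_M(G)$. \qed

\subsection{Proof of Lemma~\ref{lem:explore}}

Put $D=d/\log_2(4K^3T^2)$. We construct $e_t$ with $\|e_t\|_1\le3|\mathcal K|/D$. For a large enough $C_0$, this is at most $C_0\iota^2/(2d)\le1/2$, and in particular $D\ge1$. The construction will ensure that, for all $k\in\mathcal K$ and $u\in V$, the numbers $f_t=q_t(S_t^k\cap\Nout(u))$ satisfy
\begin{equation}\label{eq:spread}
f_t\le\frac{Dk}n\ \text{ for all }t,\qquad\sum_tf_t\le Dk\log_2(4K).
\end{equation}
Let $u=(x,a)$. If $x$ and $x_t$ lie in different clusters, then $f_t=0$. Otherwise $\Nout(u)=\Nout(x_t,a)$. So it is enough to consider the actions of the current cluster. Start from $e_t=0$, and apply the following two rules for each $k\in\mathcal K$.

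\paragraph{Exploring for the present round.} Start with $R=V_{x_t}$. While some action $a$ has $q_t(R\cap\Nout(x_t,a))>Dk/n$, add $k/n$ to $e_t(a)$ and remove $\Nout(x_t,a)$ from $R$.

Each step removes more than $D$ times as much $q_t$-mass as it adds to $e_t$. So the total added is at most $1/D$. A removed vertex has $nP_t(v)\ge k$, and thus lies outside $S_t^k$. Hence $S_t^k$ is contained in the final set $R$, which gives the first part of \eqref{eq:spread}.

\paragraph{Exploring for later rounds.} For each $k$ and each cluster, keep weights $y(a)$ on the actions, initially $1/K$. Using the weights of the current cluster, define
\[
Y_t=\Big\{v\in V_{x_t}:\sum_{a:(x_t,a)\to v}y(a)\le2\Big\},\qquad\gamma_t(a)=\frac{q_t(Y_t\cap\Nout(x_t,a))}{Dk}\le1.
\]
Add $k\,y(a)\gamma_t(a)$ to $e_t(a)$, and then multiply $y(a)$ by $1+\gamma_t(a)$. The total added is
\[
\frac1D\sum_{v\in Y_t}q_t(v)\sum_{a:(x_t,a)\to v}y(a)\le\frac2D.
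\]

In earlier rounds of this cluster, the rule has added exactly $k(y(a)-1/K)$ to action $a$. So any $v\in V_{x_t}\setminus Y_t$ has $O_t(v)\ge k$, and therefore $S_t^k\subseteq Y_t$. A weight grows only if its action points into $Y_t$, in which case it is at most $2$. Thus no weight ever exceeds $4$. Since $1+\gamma\ge2^\gamma$ on $[0,1]$, the sum of $\gamma_t(a)$ over the rounds of the cluster is at most $\log_2(4K)$. This gives the second part of \eqref{eq:spread}.

\paragraph{The sampled ladders have small degree.} Fix $k$ and repeat the two constructions of Appendix~\ref{app:ladder}. Let $X_u$ be the number of targets in $\Nout(u)$.

In the first construction, $X_u$ is at most the number of draws that fall in the sets $S_t^k\cap\Nout(u)$. By \eqref{eq:spread} we have $\lambda f_t/D\le1/8$, and so $(1+f_t/D)^\lambda-1\le2\lambda f_t/D$. By independence,
\[
\E\Big(1+\frac1D\Big)^{X_u}\le\prod_t\Big(1+\frac{(1+f_t/D)^\lambda-1}{8n}\Big)\le\exp\Big(\frac{\sum_tf_t}{32kD}\Big)\le4K.
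\]
In the second construction, $X_u$ is at most a sum of independent Bernoulli variables with means at most $f_t/(64k)$, and the same bound holds.

Since $(1+1/D)^D\ge2$, Markov's inequality gives
\[
\bP(X_u>d)\le4K\,2^{-d/D}=(KT)^{-2}.
\]
In a clustered graph, at most $KT$ distinct sets $\Nout(u)$ meet $\bigcup_tV_{x_t}$. So each ladder has degree greater than $d$ with probability at most $1/(KT)$. Its size never exceeds $KT$. By \eqref{eq:subadd}, its expected size is at most $\frac54\beta_M(G;d)+1$. Combining this with \eqref{eq:first}, \eqref{eq:second} and \eqref{eq:dyadic} proves the lemma. \qed

\subsection{Proof of Lemma~\ref{lem:regret}}

Fix $\pi\in\Pi$ and let $v_t=(x_t,\pi_t)$. By the update rule and the definition of $q_t$,
\[
\log\frac{W_{t+1}(\pi)}{W_t(\pi)}=\eta(h_t+z_t)(v_t)-\log\sum_v\bar q_t(v)e^{\eta h_t(v)}-\log\sum_vq_t(v)e^{\eta z_t(v)}.
\]
The first logarithm on the right equals $\eta\langle q_t,h_t\rangle-\KL(q_t\|\bar q_t)$, which is at most $\eta\langle q_t,h_t\rangle$.

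On $F_t$ we have $\eta/P_t(v)<w_t(v)\le1$, so $|\eta z_t|\le1$ everywhere. Since $e^y\le1+y+2y^2$ for $y\le2$, the second logarithm is at most $\eta\langle q_t,z_t\rangle+2\eta^2\mathrm{Var}_{q_t}(z_t)$. Moreover,
\[
\mathrm{Var}_{q_t}(z_t)=\frac12\sum_{u\ne v}q_t(u)q_t(v)\big(z_t(u)-z_t(v)\big)^2\le2\sum_v\sigma_t(v)z_t(v)^2.
\]
Summing over $t$ gives
\begin{equation}\label{eq:potential}
\sum_t\langle\one_{v_t}-q_t,\ h_t+z_t\rangle\le\frac{\log|\Pi|}\eta+4\eta\sum_t\sum_v\sigma_t(v)z_t(v)^2.
\end{equation}

Condition on the past. For $v\in F_t$, the estimate $(h_t+z_t)(v)$ has mean $\mu(v)$, and $z_t(v)^2$ has mean at most $1/P_t(v)$. For $v\notin F_t$ the estimate is $h_t(v)$. So $\langle\one_{v_t}-q_t,\mu\rangle$ exceeds the conditional mean of the $t$th term on the left of \eqref{eq:potential} by
\[
\mathrm{bias}_t=\sum_{v\notin F_t}\big(\one_{v_t}(v)-q_t(v)\big)\big(\mu(v)-h_t(v)\big).
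\]
On the event $\mathcal E$ of Lemma~\ref{lem:conf},
\[
-(1-q_t(v))\,w_t(v)\le\mu(v)-h_t(v)\le q_t(v)\,w_t(v).
\]
Use the upper bound for $v=v_t$ and the lower bound for $v\ne v_t$. Each term of $\mathrm{bias}_t$ is then at most $\sigma_t(v)w_t(v)$. Outside $\mathcal E$ we have $\mathrm{bias}_t\le2$.

Now $B_t=\eta/P_t$ on $F_t$ and $B_t=w_t$ elsewhere. Also $\langle q_t-p_t,\mu\rangle\le\|e_t\|_1$. The expected regret is therefore at most
\[
\frac{\log|\Pi|}\eta+4\,\E\sum_t\sum_v\sigma_t(v)B_t(v)+2+\E\sum_t\|e_t\|_1.
\]
The double sum is bounded by \eqref{eq:cost} on $\mathcal E$, and by $T$ always. This proves \eqref{eq:regret}. \qed

\subsection{Proof of Lemma~\ref{lem:oracle}}

Fix a round in which the intervals contain the true means, and drop the index $t$. Let $v^\star$ be a best action. For a candidate $q$, let $p$ and $P$ be the resulting playing distribution and observation probabilities. Put
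\[
\xi(q)=\E_{a\sim p}\max_{v\in V_x\cap\Nout(x,a)}\big(\hat f(v)-\mu(v)\big)^2.
\]
Projection does not increase the error, so $P(v)(g(v)-\mu(v))^2\le\xi(q)$ for every $v$. Also $|g(v)-\mu(v)|\le w(v)$. By the AM--GM inequality,
\[
|g(v)-\mu(v)|\le B^q(v)+\frac{\xi(q)}{4\eta}.
\]
For $\delta\in\{0,1\}$ and $y\in[0,1]$ we have $|\delta-y|=(\delta-y)(1-2y)+2y(1-y)$. Hence
\begin{align*}
\langle\one_{v^\star}-q,\mu\rangle
&\le\langle\one_{v^\star}-q,g\rangle+\sum_v|\one_{v^\star}(v)-q(v)|\,B^q(v)+\frac{\xi(q)}{2\eta}\\
&=\langle\one_{v^\star}-q,h^q\rangle+2\sum_vq(v)(1-q(v))B^q(v)+\frac{\xi(q)}{2\eta}.
\end{align*}

With its standard tuning, exponential weights has regret $O(\sqrt{T\log K})$ on every sequence of $T$ gain vectors in $[-1,2]^K$ \cite[Theorem 2.2]{CL06}. So the first term, averaged over the iterates, is at most $O(\sqrt{\log K/T})$.

Whether the intervals of a round are valid is determined before its iterate is chosen, and the expected number of invalid rounds is at most one. By \eqref{eq:oracle}, $\E\sum_t\xi_t(q_t)\le\Est$. Summing over rounds, the expected regret is at most
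\[
\frac{\Est}{2\eta}+2\,\E\sum_t\sum_v\sigma_t(v)B_t(v)+O(\sqrt{T\log K})+\E\sum_t\|e_t\|_1.
\]
We conclude with \eqref{eq:cost}, as in the previous proof. \qed

\subsection{Proof of Lemma~\ref{lem:compare}}

Project the sets $I_j$ of a ladder onto $[K]$. The projections are independent in $H$, with no edge from an earlier one to a later one. By strong observability, every vertex of $I_i$ receives an edge from $A_i$. Its action therefore cannot be a target in a later block. So the projections are disjoint, and $\beta_M(G)\le\beta_M^\circ(H)$.

Conversely, let $I_1,\dots,I_m$ be nonempty sets that attain $\beta_M^\circ(H)$, and place them in distinct contexts. Fix an action $b\in I_1$. It lies in no later set and points to none. If $|I_j|\ge2$, put $A_j=I_j$. If $j\ge2$ and $|I_j|=1$, put $A_j=I_j\cup\{b\}$. Discard $I_1$ if it is a singleton. The result is a ladder of size at least $\beta_M^\circ(H)-1$. Finally, any two actions in one context give a ladder of size one. \qed

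\subsection{Proof of Corollary~\ref{cor:infinite}}

In both cases it suffices to compete with at most $(KT+1)^M$ history-dependent policies, by Lemma~\ref{lem:cover} or by direct counting. So the upper bounds apply with $\kappa M$ in place of $M$, where $\kappa=\lceil\log_K(KT+1)\rceil=O(\iota)$. By \eqref{eq:subadd}, $\beta_{\kappa M}(G)\le\kappa\beta_M(G)$. Similarly, $d^2\beta_{\kappa M}(G;d)\ge T$ implies $d'^2\beta_M(G;d')\ge T$ for $d'=\lceil\sqrt\kappa\rceil d$. Both rates thus grow by a factor $O(\sqrt\kappa)$.

The policies in Appendix~\ref{app:lower} differ on at most $M$ contexts, so their Littlestone dimension is at most $M$. In that instance the best action changes fewer than $M$ times. The lower bounds therefore apply in both cases. \qed

\end{document}
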